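\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Repair of Multiple Descriptions\\ by Slepian--Wolf Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is spread over $n\geq3$ servers so that any $k<n$ of them
reproduce it within a distortion depending on $k$, and so that any one
failed server can be rebuilt exactly from the others. H{\o}st-Madsen,
Yang, Kim and Lee found an achievable storage rate for this problem, for
finite alphabets and symmetric auxiliary distributions. We give a short,
self-contained proof of their theorem. The idea is to treat the source
as the side information of one more Slepian--Wolf decoder. A counting
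argument then turns a lossless binning scheme into the required lossy
code. No mutual covering lemma or erasure code is needed, and the
resulting code can be repaired for every source sequence.
\end{abstract}

\section{Introduction}

Multiple description coding \cite{EC} lets a storage system degrade
gracefully: the more servers a user reaches, the better the reproduction
of the source. A system that is meant to last must also replace servers
that fail, and the information needed for this takes up space.

H{\o}st-Madsen, Yang, Kim and Lee \cite{HYKL} studied how much space is
needed.\footnote{A journal version is \cite{HYKL2}. All numbering and
comparisons here refer to the arXiv text \cite{HYKL}.} Their main result,
\cite[Theorem 5]{HYKL}, is an achievable rate for $n$ servers that hold
the repair information among themselves. They start from the layered
scheme of Pradhan, Puri and Ramchandran (PRP) \cite{PRP1,PRP2} and add
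common codewords, repair bins and erasure codes. Their analysis has eleven
error events, and for several of these it relies on \cite{PRP2}.

In this paper we prove the same theorem in two steps.
\begin{enumerate}
\item Draw the source and the auxiliary variables i.i.d., and bin the
auxiliary sequences. Each server gets some bin indices. Further indices,
which we call the \emph{seed}, are given to everybody for free. Decoding
and repair are then instances of the Slepian--Wolf theorem.
\item Make the seed just long enough that it determines the auxiliary
sequences when the \emph{source} is the side information. This is one more
instance of the same theorem. By counting, the encoder can then take the
seed from a short fixed list, so that storing it costs almost nothing.
\end{enumerate}

The closest earlier work is on coding by bin indices alone. A free bin
index of this kind is used by Muramatsu and Miyake \cite{MM} and by
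Yassaee, Aref and Gohari \cite{YAG}, and Muramatsu \cite{Mur} applies it
to multiple descriptions; we take the device from them. In \cite{YAG,Mur}
its rate is \emph{below} the conditional entropy given the source. A
second multiterminal theorem is then needed beside Slepian--Wolf, to show
that the free indices are nearly uniform and independent of the source.
We put the rate \emph{above} the conditional entropy, and no such theorem
is needed. The auxiliary variables and their layers are those of
\cite{HYKL,PRP2}. Layered Slepian--Wolf coding of symmetric sources
appears in \cite{XCLW}, and lossy codes are assembled from simpler
component codes in \cite{Lego}. Our random list is a standard covering
argument, as in \cite{Ahl}.

We call the servers \emph{nodes} and write $I_k=\{1,\ldots,k\}$. A set used
as a subscript denotes a tuple, as in $A_S=(A_i)_{i\in S}$. For any random
variable $A$, the sequence $A^l$ consists of $l$ i.i.d.\ copies.
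Logarithms have base 2, and $[x]^+=\max\{x,0\}$.

\section{Problem Description}

The setting is the distributed repair problem of \cite{HYKL}. The source
$X$ has a finite alphabet, and there are $n\geq3$ nodes. Node $i$ stores a
deterministic function $f_i(X^l)$ of $lR_t+o(l)$ bits. Each set
$J\subset I_n$ with $1\leq|J|\leq n-1$ forms a reproduction of $X^l$ from
its contents. The distortion is the average over the $l$ letters of a
measure $d_{|J|}$ with values in $[0,\infty)$. For each $i$, a repair
function estimates $f_i(X^l)$ from the other $n-1$ nodes, and $P_r^{(l)}$
is the largest of these $n$ error probabilities. The tuple
$(R_t,D_1,\ldots,D_{n-1})$ is \emph{achievable} if there are codes with
$P_r^{(l)}\to0$ for which the expected distortion of each $J$ has limit
superior at most $D_{|J|}$.

The rates are expressed through auxiliary variables on finite alphabets,
jointly distributed with $X$. Layer $k\in I_{n-2}$ has a common variable
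$U_k$ and one variable $Y_{kj}$ for each node $j$. The last layer has a
single variable $V$, called $Y_{n-1}$ in \cite{HYKL}. We abbreviate the
first $k$ layers of the nodes in $J$ by
\[
L_{k,J}=(U_{I_k},Y_{I_kJ}),
\]
with $L_{0,J}$ empty. A \emph{decoding function} $g_J$ maps $L_{|J|,J}$ to
a reproduction letter if $|J|\leq n-2$, and maps $(L_{n-2,J},V)$ to one if
$|J|=n-1$.

We call the distribution \emph{symmetric} if the joint entropy of any set
of these variables, with or without $X$, is unchanged when the nodes are
relabeled. The symmetric distributions of \cite{PRP2,HYKL} have this
property.

An \emph{index of $A$ of rate $r\geq0$} is $\phi(A^l)$, where $\phi$ is a
uniformly random map into $\{0,1\}^{\lceil lr\rceil}$. Every index has its
own map, independent of the other maps and of all sequences. We use only
that two distinct sequences collide with probability at most $2^{-lr}$,
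independently for different maps. Thus several indices of $A$ act as one,
with the sum of their rates. Also, an index of $(A,B)$ acts as an index of
$A$ for a decoder that knows $B^l$.

\section{One Node}

The idea is already visible in ordinary rate-distortion coding with a
reproduction variable $Z$. Take an index of $Z$ of rate $H(Z|X)+\epsilon$
as the seed, and store a second index of rate $I(X;Z)$. The two rates add
up to more than $H(Z)$, so the two indices determine $Z^l$ with high
probability. The difficulty is that the seed has not been stored.

However, the seed also determines $Z^l$ when $X^l$ is known. So the roughly
$2^{lH(Z|X)}$ sequences that fit a given $x^l$ have \emph{different} seeds,
and these make up a fraction $2^{-O(l\epsilon)}$ of all seeds. A short
random list will contain one of them. The following lemma makes this
precise. It assumes nothing about how the seed is formed, so it applies
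unchanged to $n$ nodes.

\begin{lem}[Short list of seeds]\label{list.lem}
Let $(X,Z)$ have finite alphabets and let $\delta>0$. For each large $l$,
let $F$ map the sequences $z^l$ into a set of size
$M\leq2^{l(H(Z|X)+\delta)}$, and let $G$ be a set of pairs $(x^l,z^l)$.
Suppose that $P((X^l,Z^l)\in G)\to1$ and that $F$ is one-to-one on each
set $G(x^l)=\{z^l:(x^l,z^l)\in G\}$. Then there is a list of
$\lceil2^{3l\delta}\rceil$ values that meets $F(G(X^l))$ with probability
tending to one.
\end{lem}

\begin{IEEEproof}
Delete from $G$ the pairs with $p(z^l|x^l)>2^{-l(H(Z|X)-\delta)}$. By the
law of large numbers, the probability of $G$ still tends to one. Fix
$x^l$ and put $q=P(Z^l\in G(x^l)\,|\,X^l=x^l)$. Then
\[
|F(G(x^l))|=|G(x^l)|\geq q\,2^{l(H(Z|X)-\delta)}\geq q\,2^{-2l\delta}M.
\]
A list with independent uniform entries therefore misses $F(G(x^l))$ with
probability at most
\[
\exp(-q2^{l\delta})\leq1-q+\exp(-2^{l\delta}),
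\]
where we used convexity in $q\in[0,1]$. The average of the right side over
$X^l$ tends to zero, and some list does as well as the average.
\end{IEEEproof}

\section{General $n$ Nodes}

The only coding theorem we need is that of Slepian and Wolf \cite{SW}, at
equal rates. Part (a) below is a case of Han's inequality \cite{Han}, and
the proof of part (b) is Cover's binning argument \cite{Cov}.

\begin{lem}[Slepian--Wolf]\label{SW.lem}
Let $A_1,\ldots,A_m,W$ have finite alphabets, and suppose that
$h_{|S|}=H(A_S|W)$ depends only on the size of $S\subset I_m$. Then
\begin{enumerate}
\item[(a)] $h_s\geq sh_m/m$ for $0\leq s\leq m$.
\item[(b)] A decoder that knows $W^l$ and, for each $i$, an index of $A_i$
of rate $r>h_m/m$ can recover $A_{I_m}^l$ with error probability tending
to zero, on average over the maps.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
For $1\leq s<m$,
\begin{align*}
h_{s+1}-h_s&=H(A_{s+1}|A_{I_s},W)\\
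&\leq H(A_{s+1}|A_{I_{s-1}},W)=h_s-h_{s-1}.
\end{align*}
So $h_s$ is concave with $h_0=0$, which gives (a).

Fix $\rho$ with $h_m/m<\rho<r$. By (a), every nonempty $S$ has
\[
H(A_S|A_{S^c},W)=h_m-h_{m-|S|}<|S|\rho.
\]
Call $a_{I_m}^l$ \emph{plausible} if
$p(a_S^l|a_{S^c}^l,W^l)\geq2^{-l|S|\rho}$ for all nonempty $S$. The decoder
outputs a plausible tuple that matches its indices, if there is one. By
the law of large numbers, the true tuple is plausible with probability
tending to one. At most $2^{l|S|\rho}$ plausible tuples differ from it in
exactly the components $S$, and each matches the indices with probability
at most $2^{-l|S|r}$. The error probability is thus at most
$o(1)+2^m2^{-l(r-\rho)}$.
\end{IEEEproof}

We can now state and prove the theorem of \cite{HYKL}.

\begin{thm}[Distributed repair]\label{main.thm}
Let $n\geq3$. Take any symmetric distribution on finite alphabets, and
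decoding functions $g_J$ with expected distortion at most $D_{|J|}$ for
$1\leq|J|\leq n-1$. If
\begin{align}
R>{}&H(Y_{1n}|U_1)
+\sum_{k=2}^{n-2}\frac1kH(Y_{kI_k}|Y_{I_{k-1}I_k},U_{I_k})\nonumber\\
&+\frac1{n-1}I(V;X|Y_{I_{n-2}I_{n-1}},U_{I_{n-2}})\nonumber\\
&-\frac1nH(Y_{I_{n-2}I_n}|X,U_{I_{n-2}})\nonumber\\
&+\sum_{k=1}^{n-2}\frac1k\Big(H(U_k|Y_{I_{k-1}I_k},U_{I_{k-1}})\nonumber\\
&\qquad\qquad-H(U_k|X,Y_{I_{k-1}I_n},U_{I_{k-1}})\Big)\label{R.eq}
\end{align}
and
\begin{align}
R_r>{}&\frac1{n-1}\sum_{k=1}^{n-2}
\Big[H(Y_{kn}|U_{I_k},Y_{kI_{n-1}},Y_{I_{k-1}I_n})\nonumber\\
&\qquad\qquad-\frac1nH(Y_{kI_n}|X,Y_{I_{k-1}I_n},U_{I_k})\Big]^+,
\label{Rr.eq}
\end{align}
then $(R+R_r,D_1,\ldots,D_{n-1})$ is achievable, and so is every point in
the lower convex closure of such tuples. Moreover, the codes can be chosen
with $P_r^{(l)}=0$.
\end{thm}

The formulas differ from the printed ones in two places. The bound on $R$
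in \cite{HYKL} has an additional term $I(X;U_1)$, which repeats the term
$k=1$ of the last sum; omitting it only strengthens the theorem. Also, the
last entropy in (\ref{Rr.eq}) is printed there with $Y_{k-1I_n}$ in place
of $Y_{I_{k-1}I_n}$. We read this as a misprint for all the earlier layers,
since these are what appear in the encoding condition, in the appendix of
\cite{HYKL}, from which the term is derived.

The rest of this section is the proof.

\subsection{Bin generation}\label{bins.sec}

Write $L=L_{n-2,I_{n-1}}$. Keep the distribution of $(X,L_{n-2,I_n})$, but
draw $V$ afresh according to $p(v|X,L)$. This preserves the distribution
of $(X,L,V)$. Hence it preserves (\ref{R.eq}), (\ref{Rr.eq}) and the
distortions of $g_J$ for $|J|\leq n-2$ and for $J=I_{n-1}$. We will use only
these decoding functions, and we will use symmetry only for variables
other than $V$.

Let $Z=(L_{n-2,I_n},V)$ collect all the auxiliary variables. For
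$k\in I_{n-2}$ define
\begin{align*}
a_k&=H(U_k|X,L_{k-1,I_n}),&a_k'&=H(U_k|L_{k-1,I_k}),\\
c&=H(V|X,L_{n-2,I_n}),&c'&=H(V|L),
\end{align*}
and
\begin{align*}
b_k&=\tfrac1nH(Y_{kI_n}|X,U_k,L_{k-1,I_n}),\\
b_k'&=\tfrac1kH(Y_{kI_k}|U_k,L_{k-1,I_k}),\\
b_k''&=H(Y_{kn}|Y_{kI_{n-1}},U_k,L_{k-1,I_n}).
\end{align*}
Conditioning reduces entropy, so $a_k'\geq a_k$, $c'\geq c$ and, with
Lemma \ref{SW.lem}(a),
\[
b_k'\geq\tfrac1kH(Y_{kI_k}|X,U_k,L_{k-1,I_n})\geq b_k.
\]
Fix $\epsilon>0$. For all $k\in I_{n-2}$ and $i,j\in I_n$, draw indices
with the following rates, using new maps for each node.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
index of & in the seed & on node $i$\\\hline
$U_k$ & $a_k+\epsilon$ & $(a_k'-a_k)/k$\\
$Y_{kj}$ & $b_k+\epsilon$ & $b_k'-b_k$, only if $j=i$\\
$V$ & $c+\epsilon$ & $(c'-c)/(n-1)$\\
$Y_{kI_n}$ & none & $[b_k''-b_k]^+/(n-1)$
\end{tabular}
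\end{center}

Denote the whole seed by $F(Z^l)$. It consists of fewer than $n^2$ indices,
and the chain rule gives $\sum_k(a_k+nb_k)+c=H(Z|X)$. So for large $l$ it
has at most $2^{l(H(Z|X)+\delta)}$ values, where $\delta=n^2\epsilon$.

On each node, the rates in the last row add up to the right side of
(\ref{Rr.eq}). Those in the first three rows add up to at most the right
side of (\ref{R.eq}). Indeed, $b_1'=H(Y_{1n}|U_1)$ by symmetry,
$c'-c=I(V;X|L)$ by the choice of $V$, and
\begin{align*}
n\sum_kb_k&\geq\sum_kH(Y_{kI_n}|X,U_{I_{n-2}},Y_{I_{k-1}I_n})\\
&=H(Y_{I_{n-2}I_n}|X,U_{I_{n-2}}).
\end{align*}

\subsection{Decoding}\label{dec.sec}

For now, let $(X^l,Z^l)$ be i.i.d.\ and let every decoder know the seed.
Each step below is Lemma \ref{SW.lem}(b). Symmetry supplies its hypothesis
and makes the entropies the same for all sets $J$ of a given size. We omit
the superscript $l$ on the decoded variables.

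\emph{1) The source determines $Z$.} A decoder that knows $X^l$ recovers
$U_1,Y_{1I_n},\ldots,U_{n-2},Y_{n-2,I_n},V$ in this order, with $X$ and the
earlier variables as side information. It uses $m=n$ for $Y_{kI_n}$ and
$m=1$ otherwise. The seed rates exceed the required rates $a_k$, $b_k$ and
$c$ by $\epsilon$.

\emph{2) A set $J$ of $k\leq n-2$ nodes determines $L_{k,J}$.} By induction,
its subsets of size $k-1$ together recover $L_{k-1,J}$; for $k=1$ there is
nothing to recover. Its indices of $U_k$, including the one in the seed,
have total rate $a_k'+\epsilon$. This gives $U_k$. For each $j\in J$, its
indices of $Y_{kj}$ have total rate $b_k'+\epsilon$. This gives $Y_{kJ}$,
using $m=k$.

\emph{3) A set $J=I_n\setminus\{i\}$ determines $Z$.} Its subsets of size
$n-2$ together recover $L_{n-2,J}$. It then recovers $Y_{ki}$ for
$k=1,\ldots,n-2$ in turn. At step $k$ it knows $(Y_{kJ},U_k,L_{k-1,I_n})$,
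so its $n-1$ indices of $Y_{kI_n}$ act as indices of $Y_{ki}$. With the
seed, the total rate is
\[
b_k+\epsilon+[b_k''-b_k]^+>b_k'',
\]
as required. Finally it knows $L$, and its indices of $V$ have total rate
$c'+\epsilon$. This gives $V$.

If every step succeeds when given the true side information, then all the
decoders are correct. The number of steps does not depend on $l$. We can
therefore fix the maps, for each $l$, so that all the decoders are correct
with probability tending to one.

\subsection{Encoding}

Let $G$ be the set of pairs $(x^l,z^l)$ such that
\begin{itemize}
\item all the decoders of Section \ref{dec.sec} are correct, and
\item each $g_J$ that we use, applied letter by letter to the relevant
components of $z^l$, reproduces $x^l$ with distortion at most
$D_{|J|}+\epsilon$.
\end{itemize}
By Section \ref{dec.sec} and the law of large numbers, the probability of
$G$ tends to one. On $G$, decoder 1) computes $z^l$ from $x^l$ and
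$F(z^l)$, so $F$ is one-to-one on each $G(x^l)$. Lemma \ref{list.lem} now
provides a list of seeds $s_1,\ldots,s_T$ with
$T=\lceil2^{3l\delta}\rceil$.

Call $x^l$ \emph{covered} if $F(z^l)=s_t$ for some $z^l\in G(x^l)$ and some
$t$, and assign one such pair $(z^l,t)$ to it. The source is covered with
probability tending to one. To every other sequence, assign the pair of
one fixed covered sequence. Node $i$ stores $t$ and its own indices of
$z^l$. The number $t$ costs rate $3n^2\epsilon+o(1)$. Since (\ref{R.eq})
and (\ref{Rr.eq}) are strict, the total rate is below $R+R_r$ for small
$\epsilon$ and large $l$.

\subsection{Repair and distortion}

Every node knows the seed $s_t=F(z^l)$. The decoders 2) and 3) read only
functions of $z^l$, and the assigned $z^l$ always comes from a pair in $G$.
Hence these decoders are correct for \emph{every} source sequence. In
particular, any $n-1$ nodes recover $z^l$, recompute the indices of the
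lost node, and copy $t$. Thus $P_r^{(l)}=0$.

A set $J$ of at most $n-2$ nodes applies $g_J$. A set of $n-1$ nodes knows
all of $z^l$ and applies $g_{I_{n-1}}$. The distortion is at most
$D_{|J|}+\epsilon$ if $x^l$ is covered. It is bounded in any case, because
$X$ and $Z$ have finite alphabets. So its expectation is at most
$D_{|J|}+\epsilon+o(1)$, and we let $\epsilon\to0$ slowly with $l$. Time
sharing and a diagonal choice of codes give the lower convex closure, and
both preserve $P_r^{(l)}=0$. This proves Theorem \ref{main.thm}.
\hfill$\blacksquare$

\begin{rem}
Achievability concerns the total rate $R+R_r$, as in \cite{HYKL}. In our
code a set of $n-1$ nodes may read the repair indices, those in the last
row of the table, to form its reproduction. To reserve them for repair
alone, do not redraw $V$. By symmetry, each $J$ of size $n-1$ can then
decode $V$ from $L_{n-2,J}$ and apply its own $g_J$, and we include all
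these $g_J$ in the definition of $G$. Nothing else changes, except that the
mutual information in (\ref{R.eq}) becomes
\[
c'-c=H(V|L)-H(V|X,L_{n-2,I_n}).
\]
This is the term that the derivation in \cite{HYKL} arrives at. Redrawing
$V$ is what gives the possibly smaller term in the statement of their
theorem.
\end{rem}

\section{Conclusion}

For finite alphabets, the distributed repair theorem of \cite{HYKL} follows
from Slepian--Wolf coding and one counting argument. Each rate on a node
comes from a difference of two Slepian--Wolf thresholds: one for a decoder
that holds a set of nodes, and one for a decoder that holds the source.
The proof concerns achievability only, and does not decide whether the
rate is optimum.

\end{document}
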